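# A SHORT PROOF OF THE LIMIT THEOREM FOR THE LARGEST EIGENVALUE OF THE SAMPLE COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Yin, Bai and Krishnaiah. For real iid entries with mean zero, variance one and finite fourth moment, the largest eigenvalue of the sample covariance matrix converges almost surely to $(1+\sqrt y)^2$ when the ratio of dimension to sample size tends to a finite limit $y$. The upper and lower bounds both come from one resolvent identity and its derivative. Beyond elementary probability and linear algebra, the only result quoted is the Efron–Stein inequality.

Keywords: Largest eigenvalue, sample covariance matrix, resolvent, fourth moment, almost sure limit.

## 1. INTRODUCTION

Tests based on the largest eigenvalue of a sample covariance matrix require knowing where that eigenvalue lies when the data are pure noise. Let $W$ be a $p\times n$ matrix of iid entries with mean zero and variance one, and let $p/n\to y$. Geman (1980) obtained the almost sure limit $(1+\sqrt y)^2$ for the largest eigenvalue of $WW^T/n$ under a growth condition on all moments. Yin, Bai and Krishnaiah (1984) needed only the fourth moment. Their proof counts the graphs that arise in traces of high powers.

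Two later approaches shorten or avoid this counting. One compares a matrix with a reference model whose norm is found separately. The comparison uses closed walks in Bandeira and van Handel (2016), cumulant expansions in Brailovskaya and van Handel (2024), and Stahl's theorem on the trace exponential in Tropp (2026).

The other approach, which is the closest to ours, is the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). The columns are added one at a time, while a point to the right of the spectrum is moved so as to control the trace of the resolvent. Chafaï and Tikhomirov (2018) reached the sharp limit in this way under a fourth moment, with convergence in probability. They introduced additional shifts that keep the point away from the spectrum. Webb and Lynch-Davies (2026) treated sub-Gaussian vectors by controlling the trace plus a multiple of the Frobenius norm of the resolvent.

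From these papers we borrow the idea of locating a point beyond the spectrum by the size of the resolvent. The new step is to bound this point directly, by deleting one column (Lemma 3.2) and applying the tangent line inequality for $q/(1-q)$. There is then no sequence of barriers to construct and no shift to estimate. The proof gives almost sure convergence under the fourth moment condition, and it uses no graph counting, reference model or limiting spectral distribution.

## 2. PRELIMINARIES

Throughout, $p=p(n)\ge1$ and $p/n\to y\in[0,\infty)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The first lemma reduces the problem to $p\times n$ matrices with the following property:

(A) The entries are independent, have mean 0 and variance 1, and are at most $3n^{1/5}$ in absolute value.

**Lemma 2.1** (Truncation Lemma). *Let $w_{ij}$, $i,j\ge1$, be real iid variables with $Ew_{11}=0$, $Ew_{11}^2=1$ and $Ew_{11}^4<\infty$, and let $W_n=(w_{ij})_{i\le p,\,j\le n}$. There are numbers $\sigma_n\to1$ and matrices $X_n$, satisfying (A) for large $n$, such that $\|W_n-\sigma_nX_n\|=o(\sqrt n)$ a.s.*

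**Proof.** Let $V_n$ have entries $v_{ij}=w_{ij}I_{[|w_{ij}|>n^{1/5}]}$. Put
$$\sigma_n^2=\operatorname{Var}(w_{11}-v_{11}),\qquad X_n=(W_n-V_n+EV_n)/\sigma_n .$$
Then $\sigma_n\to1$ and (A) holds for large $n$. Since $E|v_{11}|\le n^{-3/5}Ew_{11}^4$, we have $\|EV_n\|=O(n^{2/5})$. It remains to bound $\|V_n\|$.

For every $\delta>0$, the fourth moment condition gives
$$\sum_{i,j}P\big(w_{ij}^2>\delta\max(i,j)\big)=\sum_k(2k-1)P(w_{11}^2>\delta k)<\infty .$$
Hence, by the Borel–Cantelli lemma,
$$\max_{i\le p,\,j\le n}|w_{ij}|=o(\sqrt n)\quad\text{a.s.}\tag{2.1}$$

Fix $\delta>0$ and put $z_{ij}=\min\{1,|v_{ij}|/(\delta\sqrt n)\}$ and $\theta=n^{1/10}$. Then $\theta Ez_{11}=O(1/n)$. Let $S$ be the sum of the $z_{ij}$ along one row or one column. As $\theta^z\le1+\theta z$ on $[0,1]$,
$$P(S>30)\le\theta^{-30}E\theta^S\le n^{-3}(1+\theta Ez_{11})^{\max(p,n)}=O(n^{-3}).$$
There are $O(n)$ rows and columns. By Borel–Cantelli and (2.1), almost surely all row and column sums of $(|v_{ij}|)$ are at most $30\delta\sqrt n$ for large $n$. In that case
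$$\|V_nx\|^2\le\sum_i\Big(\sum_j|v_{ij}|\Big)\Big(\sum_j|v_{ij}|x_j^2\Big)\le(30\delta\sqrt n)^2\|x\|^2$$
for all $x$. Let $\delta\to0$ along a sequence. ∎

Suppose that $\xi=(\xi_1,\dots,\xi_N)$ has independent coordinates, and that $\xi^i$ is obtained by replacing $\xi_i$ with an independent copy. The Efron–Stein inequality (Boucheron, Lugosi and Massart (2013), Theorem 3.1) states that, for square integrable $F(\xi)$,
$$\operatorname{Var}F(\xi)\le\tfrac12\sum_iE\big(F(\xi)-F(\xi^i)\big)^2 .$$

**Lemma 2.2** (Concentration Lemma). *Let $\xi\in\mathbb R^N$ have independent coordinates with $|\xi_i|\le3n^{1/5}$. Let $f$ be a seminorm such that $f(x)^2\le Kn^{-1/2}\|x\|^2$ for all $x$ and $Ef(\xi)^2\le K$. Then, for $\varepsilon>0$,*
$$P\big(|f(\xi)^2-Ef(\xi)^2|>\varepsilon\big)\le C(K,\varepsilon)\,n^{-3}.$$

**Proof.** Put $s=6\sqrt K\,n^{-1/20}$, $Z=(f(\xi)-Ef(\xi))/s$ and $Z_i=(f(\xi^i)-Ef(\xi))/s$. A subgradient $v$ of $f$ at $\xi$ satisfies $\|v\|\le\sqrt K\,n^{-1/4}$ and $f(\xi)-f(\xi^i)\le6n^{1/5}|v_i|$. Thus $\sum_i(Z-Z_i)_+^2\le1$.

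The pair $(Z,Z_i)$ is exchangeable. So, for integers $k\ge1$, the Efron–Stein inequality and the mean value theorem give
$$EZ^{2k}-(EZ^k)^2\le\sum_iE\big[(Z^k-Z_i^k)^2I_{[Z>Z_i]}\big]\le k^2E(|Z|+1)^{2k-2}.$$
Since $EZ=0$, induction bounds $EZ^{2k}$ by a constant depending only on $k$. Therefore
$$f(\xi)^2-Ef(\xi)^2=2sZ\,Ef(\xi)+s^2(Z^2-EZ^2)$$
has 60th moment at most $C(K)n^{-3}$. Apply Markov's inequality. ∎

In particular, let $x$ be a column of a matrix satisfying (A). Let $R$ be a nonnegative definite random matrix, independent of $x$, with $\operatorname{tr}R\le K$ and $\|R\|\le Kn^{-1/2}$. Conditioning on $R$ and taking $f(x)=\|R^{1/2}x\|$, we get
$$P\big(|x^TRx-\operatorname{tr}R|>\varepsilon\big)\le C(K,\varepsilon)\,n^{-3}.\tag{2.2}$$

**Remark 1.** Both lemmas use familiar devices. For the removal of a sparse matrix of large entries, see Tao (2012, Section 2.3). Lemma 2.2 is a weak form of the convex concentration inequality of Talagrand (1995). For tail bounds obtained by iterating the Efron–Stein inequality, see Boucheron, Lugosi and Massart (2013, Chapter 3).

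## 3. SOME RESULTS ON RESOLVENTS

This section is deterministic. For $x_1,\dots,x_n\in\mathbb R^p$, put
$$A=\sum_kx_kx_k^T,\qquad A_k=A-x_kx_k^T .$$
For real $u>\|A\|$, define
$$G=(uI-A)^{-1},\qquad G_k=(uI-A_k)^{-1},\qquad q_k=x_k^TG_kx_k .$$
Let $h(q)=q/(1-q)$ on $[0,1)$. Both $h$ and $h'(q)=(1-q)^{-2}$ are nonnegative and increasing. The limit will arise from the formula
$$\inf_{0<q<1}\frac{y+h(q)}{q}=\inf_{0<q<1}\Big(\frac yq+\frac1{1-q}\Big)=(1+\sqrt y)^2,\qquad y\ge0.\tag{3.1}$$
Here "$\ge$" is the Cauchy–Schwarz inequality, and equality is approached as $q\to\sqrt y/(1+\sqrt y)$.

The next lemma is standard. Identity (3.2), with complex $u$, underlies resolvent proofs of the Marchenko–Pastur law such as that of Yaskov (2016).

**Lemma 3.1.** *For $u>\|A\|$ we have $0\le q_k<1$ and*
$$u\operatorname{tr}G=p+\sum_kh(q_k),\tag{3.2}$$
$$u\operatorname{tr}G^2=\operatorname{tr}G+\sum_kh'(q_k)\,x_k^TG_k^2x_k,\tag{3.3}$$
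$$\operatorname{tr}G-\operatorname{tr}G_k\le\|G\|.\tag{3.4}$$

**Proof.** From $(uI-A)G_kx_k=(1-q_k)x_k$ we get $G_kx_k=(1-q_k)Gx_k$, and so $q_k=(1-q_k)x_k^TGx_k$. Since $G$ is positive definite, it follows that $0\le q_k<1$ and $x_k^TGx_k=h(q_k)$.

Taking the trace of $uG=I+AG$ now gives (3.2). Differentiating (3.2) in $u$ gives (3.3). Finally, $G-G_k=Gx_kx_k^TG_k$ has trace $(1-q_k)x_k^TG^2x_k\le q_k\|G\|$. ∎

Fix $0<\phi<1$ and $L>0$. For a nonnegative definite matrix $B$, let $u(B)$ be the solution $u>\|B\|$ of
$$\operatorname{tr}(uI-B)^{-1}+L\operatorname{tr}(uI-B)^{-2}=\phi .$$
The left side decreases strictly from $\infty$ to $0$, so the solution exists, is unique, and depends continuously on $B$. Put
$$R_k=\big(u(A_k)I-A_k\big)^{-1}.$$
This positive definite matrix does not involve $x_k$. By its definition,
$$\operatorname{tr}R_k+L\operatorname{tr}R_k^2=\phi,\qquad\text{so}\qquad\operatorname{tr}R_k\le\phi,\quad\|R_k\|\le L^{-1/2}.\tag{3.5}$$

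**Lemma 3.2.** *If $x_k^TR_kx_k\le c_k<1$ for every $k$, then*
$$\phi\|A\|\le p+L+\sum_k\Big[h(c_k)+h'(c_k)\,L\,x_k^TR_k^2x_k\Big].\tag{3.6}$$

**Proof.** Take $u=u(A)$. The ordered eigenvalues of $A_k$ are at most those of $A$, so $u(A_k)\le u$. Diagonalizing $A_k$, we see that
$$q_k\le x_k^TR_kx_k\le c_k,\qquad x_k^TG_k^2x_k\le x_k^TR_k^2x_k .$$
Add $L$ times (3.3) to (3.2). The left side becomes $\phi u\ge\phi\|A\|$. On the right side, use these two bounds, $\operatorname{tr}G\le\phi<1$, and the monotonicity of $h$ and $h'$. ∎

## 4. LIMIT OF THE LARGEST EIGENVALUE

**Theorem 4.1** (Yin, Bai and Krishnaiah). *Let $w_{ij}$, $i,j\ge1$, be real iid random variables with $Ew_{11}=0$ and $Ew_{11}^4<\infty$. Suppose that $p=p(n)$ satisfies $p/n\to y\in[0,\infty)$, and put $W_n=(w_{ij})_{i\le p,\,j\le n}$. Then the largest eigenvalue $\lambda_{\max}(n)$ of $W_nW_n^T/n$ satisfies*
$$\lim_{n\to\infty}\lambda_{\max}(n)=(1+\sqrt y)^2\,Ew_{11}^2\quad\text{a.s.}$$

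**Proof.** The case $Ew_{11}^2=0$ is trivial, so we rescale to $Ew_{11}^2=1$. Let $x_1,\dots,x_n$ be the columns of the matrix $X_n$ of Lemma 2.1, so that $A=X_nX_n^T$. By that lemma, it suffices to show that $\|A\|/n\to(1+\sqrt y)^2$ a.s. Write $\mu_n=E\|A\|/n$.

*Step 1. Upper bound for $\mu_n$.* Fix $0<\phi<1$ and $0<\varepsilon<1-\phi$. Take
$$L=\varepsilon n,\qquad c_k=\operatorname{tr}R_k+\varepsilon\le\phi+\varepsilon<1 .$$
Let $\Omega$ be the event that $x_k^TR_kx_k\le c_k$ for all $k$. By (3.5) and (2.2), $P(\Omega^c)=O(n^{-2})$. Since $\|A\|\le\operatorname{tr}A\le9pn^{7/5}$, the event $\Omega^c$ contributes $O(n^{2/5})$ to $E\|A\|$.

On $\Omega$ we have (3.6). Its right side is nonnegative everywhere, so its expectation bounds $\phi E(\|A\|I_\Omega)$. The column $x_k$ is independent of $A_k$, and $Ex_kx_k^T=I$. Hence the conditional expectation of the $k$-th summand in (3.6), given $A_k$, is
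$$h(c_k)+h'(c_k)\,L\operatorname{tr}R_k^2\;\le\;h\big(c_k+L\operatorname{tr}R_k^2\big)\;=\;h(\phi+\varepsilon),\tag{4.1}$$
by the convexity of $h$ and (3.5). Therefore
$$\phi\mu_n\le p/n+\varepsilon+h(\phi+\varepsilon)+o(1).$$
Let $n\to\infty$, then $\varepsilon\to0$, and take the infimum over $\phi$. By (3.1),
$$\limsup\mu_n\le(1+\sqrt y)^2.\tag{4.2}$$

*Step 2. Concentration.* By (4.2), $\mu_n$ is bounded. The operator norm is at most the Euclidean norm of the entries, so Lemma 2.2 applies to $f(X)=\|X\|/\sqrt n$ on $\mathbb R^{pn}$. For every $\varepsilon>0$ it gives
$$P\big(\big|\,\|A\|/n-\mu_n\big|>\varepsilon\big)=O(n^{-3}).\tag{4.3}$$
Thus $\|A\|/n-\mu_n\to0$ a.s.

*Step 3. Lower bound for $\mu_n$.* The diagonal entries of $A$ have mean $n$, so $\mu_n\ge1$. This settles the case $y=0$.

Suppose that $y>0$. Fix $0<\varepsilon<1$ and take the nonrandom point $u=n(\mu_n+2\varepsilon)$. Let $H_k=(uI-A_k)^{-1}$ if $\|A_k\|\le u-\varepsilon n$, and $H_k=0$ otherwise. Then $H_k$ is independent of $x_k$, with $\|H_k\|\le1/(\varepsilon n)$ and $\operatorname{tr}H_k\le p/(\varepsilon n)$. By (4.3) and (2.2), for every large $n$ there is an outcome at which
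$$\|A\|\le u-\varepsilon n\qquad\text{and}\qquad x_k^TH_kx_k\ge\operatorname{tr}H_k-\varepsilon\quad\text{for all }k.$$

At this outcome $H_k=G_k$ and $\|G\|\le1/(\varepsilon n)\le\varepsilon$. So (3.4) gives $q_k\ge\operatorname{tr}G-2\varepsilon$. By (3.2), and (3.1) with $p/n$ in place of $y$,
$$u\operatorname{tr}G=\sum_k\Big(\frac pn+h(q_k)\Big)\ge\big(1+\sqrt{p/n}\big)^2\sum_kq_k\ge n\big(1+\sqrt{p/n}\big)^2(\operatorname{tr}G-2\varepsilon).$$
Dividing by $n\operatorname{tr}G$ and using $\operatorname{tr}G\ge p/u$, we obtain the nonrandom inequality
$$\mu_n+2\varepsilon\ge\big(1+\sqrt{p/n}\big)^2\,(1-2\varepsilon u/p).$$
By (4.2) and $y>0$, the ratio $u/p$ is bounded uniformly in $n$ and $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\liminf\mu_n\ge(1+\sqrt y)^2$. Together with Steps 1 and 2, this proves the theorem. ∎

**Remark 2.** The squared resolvent in the definition of $u(B)$ forces $\|R_k\|\le L^{-1/2}$, which makes $x_k^TR_kx_k$ concentrate. It also brings in the forms $x_k^TR_k^2x_k$. These enter (3.6) linearly, so only their means are needed, and (4.1) absorbs them. The only cost is the term $L=\varepsilon n$ in (3.6).
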